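# A Short Proof of the Closed-Form Solution for Optimal Tag Suppression

Claude

*Autonomous unpublished manuscript*

**Abstract**

A user who withholds a fraction $\sigma<1$ of their tags, drawn from finitely many categories, maximizes the Shannon entropy of the remaining profile by cutting the most frequent categories down to a common level. Parra-Arnau et al. derived this solution in closed form from the Karush-Kuhn-Tucker conditions. We give a self-contained proof of their theorem in a few lines. Up to constants, the entropy is a sum of integrals, one per category, whose common integrand is positive below the level and negative above it. Optimality and uniqueness both follow from this sign, with no appeal to concavity, compactness or optimality conditions. The argument specializes a classical principle of Everett, and it also covers profiles with empty categories.

*Keywords:* Privacy, tag suppression, maximum entropy, water filling

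## 1. Introduction

Tags make web content easier to classify and retrieve, but they also describe the people who write them. An observer who sorts a user's tags by topic obtains a histogram of that user's interests. One defense, which requires no trusted party, is to leave some tags unsent so that the histogram looks flatter than it is.

Parra-Arnau, Rebollo-Monedero, Forné, Muñoz and Esparza [1] turned this defense into an optimization problem. A user with profile $q=(q_1,\dots,q_n)$ removes amounts $r_j\in[0,q_j]$ with a prescribed total $\sigma<1$, and seeks the largest entropy for the normalized remainder. Their main result [1, Theorem 5.4] solves the problem explicitly. In essence, the optimal user retains $\min\{q_j,t\}$ in category $j$, for a level $t$ that depends piecewise linearly on $\sigma$.

### 1.1. Optimality Conditions vs. Direct Comparison

The proof in [1] rests on a general resource allocation lemma. That lemma obtains a unique optimum from compactness and strict convexity, writes the Karush-Kuhn-Tucker (KKT) conditions [2] with $2n+1$ multipliers, and solves them by cases. The derivative of the objective is then inverted, the remaining multiplier is computed, and its range is translated into intervals of $\sigma$. A continuity property of the optimal value supplies the missing endpoints.

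We instead compare all strategies directly. Give the mass at height $y$ in any bar of the histogram the score $\ln(t/y)$. For a fixed suppression rate, the total score of the retained mass is an increasing affine function of the entropy. The score is highest when the user keeps everything below height $t$ and nothing above it.

### 1.2. Contribution and Plan of this Paper

Our contribution is a proof of the whole of [1, Theorem 5.4] along these lines, for every profile on finitely many categories and every rate in $[0,1)$. It covers the ordering of the thresholds, the formulas on the closed intervals between them, and uniqueness. It invokes no result from [1] or from optimization theory, and it does not need the assumption in [1] that all $q_j$ are positive.

The underlying principle is not ours. It is Everett's observation [3] that a constrained allocation problem may be solved one cell at a time once the resource is suitably priced. Its geometric form is the bathtub principle [4, Theorem 1.14]. We have not seen the theorem proved in this way, although so short an argument may well be folklore. The saving over [1] is large. The saving over the shortest alternative known to us, a tangent-line argument from insurance theory, is smaller, and we display that argument so that the reader can compare the two.

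Section 2 reviews the available proofs, and Sec. 3 fixes the model. Section 4 contains the proof and an extension to divergence. Section 5 works through an example, and Sec. 6 concludes.

## 2. State of the Art

Truncation at a common level is optimal in problems from several fields. This section groups the arguments by method. Throughout, $x=q-r$ is the retained mass and $x_j^*=\min\{q_j,t\}$ is the candidate optimum.

In the privacy literature, the usual tool is the KKT system. It is used in [1] and again in [5], which combines suppression with forgery and measures privacy risk by the Kullback-Leibler (KL) divergence. Closely related relative-entropy projections under coordinatewise bounds arise in online learning [6] and, recently, in [7, Lemma B.1]. This approach is systematic, but it requires a separate analysis of the active and inactive constraints.

In the theory of bankruptcy, $x^*$ is the *constrained equal awards* rule [8], which is known to Lorenz dominate the other feasible divisions; see [9]. The optimality of $x^*$ then follows from the Schur concavity of entropy [10]. Similar majorization properties hold for flattened distributions [11] and for water filling [12]. This route handles many objectives at once. However, it needs both a comparison of sorted partial sums and a theorem that converts majorization into an entropy inequality.

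In insurance, the counterpart of the result is Arrow's theorem on the optimality of deductibles [13], with $q_j$ as a loss and $r_j$ as an indemnity of fixed mean. It can be proved by transfers between states or by stochastic dominance [14]. Its textbook proof [15, Ch. 1] adapts to our setting as follows. For $\varphi(x)=-x\ln x$ and $q_j>0$,

$$
\varphi(x_j)-\varphi(x_j^*)\leqslant\varphi'(x_j^*)\,(x_j-x_j^*)\leqslant\varphi'(t)\,(x_j-x_j^*),
$$

and the right-hand side sums to zero. The first step is the tangent inequality for concave functions. The second separates the cases $q_j\geqslant t$ and $q_j<t$, and in the latter it combines the monotonicity of $\varphi'$ with the bound $x_j\leqslant x_j^*$. Uniqueness requires the equality case of the first step. The usual maximum-entropy argument [16, Ch. 12] adapts in the same way, with the information inequality as its first step.

The proof below replaces these two estimates and the equality analysis by the sign of a single function.

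## 3. Formulation of the Privacy-Suppression Trade-Off

We adopt the model of [1]. A *profile* is a probability distribution $q$ on $\{1,\dots,n\}$, and a *suppression rate* is a number $\sigma\in[0,1)$. A *strategy* $r$ is *feasible* if $0\leqslant r_j\leqslant q_j$ for all $j$ and $\sum_j r_j=\sigma$. It produces the *apparent distribution* $s=\frac{q-r}{1-\sigma}$.

Privacy is measured by the entropy $\mathrm H(s)=-\sum_j s_j\ln s_j$, where $0\ln0=0$. The *privacy-suppression function* is

$$
\mathcal P(\sigma)=\max_{r\ \text{feasible}}\ \mathrm H\!\left(\frac{q-r}{1-\sigma}\right),
\tag{1}
$$

and a strategy is *optimal* if it attains this maximum. The existence of such a strategy will come out of the proof.

## 4. Optimal Tag Suppression

This section solves problem (1). We label the categories so that

$$
0\leqslant q_1\leqslant\cdots\leqslant q_n,
\tag{2}
$$

which entails no loss of generality.

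### 4.1. Closed-Form Solution

We first show that truncation at any positive level is optimal for the rate it consumes. The theorem then only has to identify the level.

**Lemma 4.1 (Truncation).** *Let $t>0$ and $\sigma\in[0,1)$ satisfy $\sum_j\min\{q_j,t\}=1-\sigma$. Then $r_j^*=q_j-\min\{q_j,t\}$ is the unique optimal strategy at rate $\sigma$.*

**Proof.** The strategy $r^*$ is feasible by hypothesis. Since $\int_0^x\ln\frac ty\,dy=x+x\ln\frac tx$ for $x\geqslant0$, every feasible $r$, with $q-r=(1-\sigma)s$, satisfies

$$
\sum_{j=1}^n\int_0^{q_j-r_j}\ln\frac ty\,dy=(1-\sigma)\left(\mathrm H(s)+1+\ln\frac t{1-\sigma}\right).
\tag{3}
$$

The integrand is positive for $y<t$ and negative for $y>t$. Hence, as its upper limit ranges over $[0,q_j]$, the $j$th integral is largest at $\min\{q_j,t\}$ and only there. So $r^*$ is the only feasible maximizer of the left-hand side, and therefore of $\mathrm H(s)$. □

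To state the theorem, we use the notation of [1]. Put $q_0=0$ and, for $i=0,\dots,n$,

$$
\bar Q_i=\sum_{j=i+1}^n q_j,\qquad \sigma_i=\bar Q_i-(n-i)\,q_i,
$$

so that $\sigma_0=1$ and $\sigma_n=0$. For a given $i\geqslant1$ and a given $\sigma$, let

$$
\tilde q=\Big(q_1,\dots,q_{i-1},\tfrac{\bar Q_{i-1}}{n-i+1},\dots,\tfrac{\bar Q_{i-1}}{n-i+1}\Big),\qquad
\tilde r=\Big(0,\dots,0,\tfrac{\sigma}{n-i+1},\dots,\tfrac{\sigma}{n-i+1}\Big),
$$

where the constant block at the end of each vector has $n-i+1$ entries.

**Theorem 4.2 (Parra-Arnau et al. [1, Theorem 5.4]).** *Assume (2), and let $i\in\{1,\dots,n\}$.*

i. *We have $\sigma_i\leqslant\sigma_{i-1}$, and the two are equal exactly when $q_i=q_{i-1}$.*

ii. *For every $\sigma\in[\sigma_i,\sigma_{i-1}]$ with $\sigma<1$, the optimal strategy is unique. This strategy and its apparent distribution are*

$$
r_j^*=\begin{cases}0,& j<i,\\[4pt] q_j-\dfrac{\bar Q_{i-1}-\sigma}{n-i+1},& j\geqslant i,\end{cases}
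\qquad
s_j^*=\begin{cases}\dfrac{q_j}{1-\sigma},& j<i,\\[10pt] \dfrac{\bar Q_{i-1}-\sigma}{(1-\sigma)(n-i+1)},& j\geqslant i,\end{cases}
$$

*and*

$$
\mathcal P(\sigma)=\mathrm H\!\left(\frac{\tilde q-\tilde r}{1-\sigma}\right).
$$

**Proof.** Consider the strictly decreasing function $\ell(y)=\bar Q_{i-1}-(n-i+1)\,y$. Since $\bar Q_{i-1}=\bar Q_i+q_i$, we have $\ell(q_i)=\sigma_i$ and $\ell(q_{i-1})=\sigma_{i-1}$, which gives (i).

For (ii), let $t=\frac{\bar Q_{i-1}-\sigma}{n-i+1}$, so that $\ell(t)=\sigma$. Then $q_{i-1}\leqslant t\leqslant q_i$, and thus the stated $r^*$ satisfies $q_j-r_j^*=\min\{q_j,t\}$ for all $j$. Its components add up to $\ell(t)=\sigma$. Hence $\sum_j\min\{q_j,t\}=1-\sigma>0$, which forces $t>0$, and Lemma 4.1 applies. The formulas for $s^*$ and $\mathcal P(\sigma)$ follow from

$$
q-r^*=(q_1,\dots,q_{i-1},t,\dots,t)=\tilde q-\tilde r. \qquad\square
$$

By (i), the intervals in (ii) cover every rate in $[0,1)$. The only value excluded is $\sigma=1$, where (1) is undefined. Ties, empty categories and the endpoints of the intervals need no separate treatment.

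The thresholds have a direct meaning: $\sigma_i$ is the area of the histogram above height $q_i$. As the rate grows, the level $t$ descends, and it meets the top of the $i$th bar at $\sigma=\sigma_i$. If $q_1>0$, it reaches the lowest bar at $\sigma_1=1-nq_1<1$, the critical suppression of [1]. From that rate on, the apparent distribution is uniform.

In Everett's terms, the added quantity $1+\ln t$ is the price of a unit of retained mass. Concavity compares the slopes of $-x\ln x$ at every pair of points, whereas the proof only asks whether each slope lies above or below the slope at $t$.

### 4.2. Extension to Divergence

The same proof applies when the user wishes to resemble a population profile $p$. The result below is, in parametric form, the case without forgery of the problem solved in [5].

**Proposition 4.3 (Divergence).** *Let $p$ be a distribution with positive entries, and let $\sigma\in[0,1)$. There is $t>0$ with $\sum_j\min\{q_j,tp_j\}=1-\sigma$. For this $t$, the strategy $r_j^*=q_j-\min\{q_j,tp_j\}$ is the unique feasible minimizer of $\mathrm D(s\,\|\,p)=\sum_j s_j\ln\frac{s_j}{p_j}$.*

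**Proof.** The sum defining $t$ is continuous in $t$, vanishes at $0$ and equals $1$ for large $t$. So $t$ exists, and $r^*$ is feasible. In place of (3), every feasible $r$ satisfies

$$
\sum_{j=1}^n\int_0^{q_j-r_j}\ln\frac{tp_j}{y}\,dy=(1-\sigma)\left(-\mathrm D(s\,\|\,p)+1+\ln\frac t{1-\sigma}\right).
$$

The $j$th integrand changes from positive to negative at $tp_j$, so the $j$th integral is largest exactly when $q_j-r_j=\min\{q_j,tp_j\}$. □

## 5. Numerical Example

We illustrate the argument on the profile $q=(0.1,0.2,0.7)$ studied in [1], whose thresholds are $\sigma_3=0$, $\sigma_2=0.5$ and $\sigma_1=0.7$. At $\sigma=0.55$ we have $i=2$ and $t=0.175$. Hence $r^*=(0,0.025,0.525)$ and $\mathcal P(0.55)\simeq1.0688$, in agreement with [1].

Identity (3) also shows where any other strategy loses. Suppose that the user spends the whole budget on the largest category, so that $r=(0,0,0.55)$. The second bar then keeps mass of negative score between heights $0.175$ and $0.2$. The third bar gives up mass of positive score between $0.15$ and $0.175$. The resulting loss of entropy is

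$$
\frac1{0.45}\left(\int_{0.175}^{0.2}\ln\frac y{0.175}\,dy+\int_{0.15}^{0.175}\ln\frac{0.175}y\,dy\right)\simeq\frac{0.00171+0.00188}{0.45}\simeq0.008,
$$

which matches the directly computed value $\mathrm H(\frac29,\frac49,\frac13)\simeq1.0609$.

## 6. Concluding Remarks

For finitely many categories and any rate $\sigma<1$, the closed-form solution of [1] follows from two elementary facts. First, the entropy of the apparent distribution is, up to constants, the integral of $\ln(t/y)$ over the retained part of the histogram. The sign of this function gives existence, optimality and uniqueness together. Second, between consecutive bar heights, the suppressed mass is an affine function of the level. This gives the thresholds and the explicit formulas.

The method belongs to the line of Everett's theorem and the bathtub principle, but the proof depends on neither as a cited result. Its only analytic ingredients are the antiderivative and the sign of the logarithm.
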